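# Observability of metric embedding from non-metric similarities: a short proof by distance coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the observability theorem of Censi and Scaramuzza [1, Proposition 8]. Let $\mathcal S$ be a nonempty open set with connected closure in a connected Riemannian manifold. A map from $\mathcal S$ into the same manifold that preserves the order of distances multiplies them by a constant. On spheres and hyperbolic spaces of dimension at least two, the constant is $1$. The proof rests on one observation: such a map sends small balls *onto* balls, and this forces its effect on distances to be additive.

## 1 Definitions

The terminology follows [1], with the informative radius built into the definitions. For the Riemannian background, see [2].

Throughout, $\mathbb M$ is a connected Riemannian manifold without boundary, of dimension $n\ge1$, with distance $d$. We write $d_p=d(p,\cdot)$, and $B(y,t)$ for a closed ball. The set $\mathcal S\subset\mathbb M$ is nonempty and open, and its closure is connected. For a map $\varphi:\mathcal S\to\mathbb M$ we abbreviate $x'=\varphi(x)$. No regularity of $\varphi$ is assumed.

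**Definition 1.** The *measurements* are the numbers $f(d(x,y))$ for $x,y\in\mathcal S$. Here $f$ is nonincreasing, and strictly decreasing on $[0,\rho)$, where $\rho\in(0,\infty]$ is its *informative radius*. A map $\varphi$ is *unobservable* if some nonincreasing $\tilde f$ satisfies $\tilde f(d(x',y'))=f(d(x,y))$ for all $x,y\in\mathcal S$.

**Definition 2.** A *wiggling* (of range $\rho$) is a map $\varphi$ such that, for all $x,y,z,w\in\mathcal S$,
$$d(x,y)<\min\{d(z,w),\rho\}\quad\Longrightarrow\quad d(x',y')<d(z',w').\tag{1}$$

Unobservable maps are wigglings, because the left side of (1) gives $f(d(x,y))>f(d(z,w))$. The wigglings of [1] satisfy (1) with $\rho=\infty$.

**Definition 3.** A *generic warping* is a wiggling with $d(x',y')=m(d(x,y))$ whenever $d(x,y)<\rho$, for a strictly increasing function $m$ on the set of these distances.

**Definition 4.** A *linear warping* with factor $\alpha>0$ is a map $\varphi$ such that, for all $x,y\in\mathcal S$,
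$$\min\{d(x',y')/\alpha,\ \rho\}=\min\{d(x,y),\ \rho\}.\tag{2}$$

For $\rho=\infty$ this reads $d(x',y')=\alpha\,d(x,y)$. Clearly (2) implies (1).

Two basic facts about $d$ will be used.

**(G1)** Small closed balls about $y$ are compact. For small $t>0$, the points at distance $t$ from $y$ are the points $q=\exp_y(tv)$ with $|v|=1$. For such a point, $d_q$ is smooth near $y$ and $\nabla d_q(y)=-v$. (These follow from normal neighborhoods and the Gauss lemma [2, Chapter 3].)

**(G2)** If $0\le t\le d(x,y)$, the distance from $x$ to $B(y,t)$ is $d(x,y)-t$. (One bound is the triangle inequality. For the other, cut a nearly shortest path from $x$ to $y$ where it first meets the ball.)

## 2 Statement of the result

We state the theorem in the form developed in Appendix A of [1].

**Proposition 5.** *For $\mathbb M$, $\mathcal S$ and $\rho$ as above, every wiggling $\varphi$, and hence every unobservable map, is a linear warping. Let $\alpha$ be its factor.*

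*(a) If $n\ge2$ and $\mathbb M$ has constant nonzero curvature, then $\alpha=1$. If $\mathcal S=\mathbb M$ is complete, then $\alpha=1$ unless $\mathbb M$ is flat and simply connected.*

*(b) On $\mathbb S^n$ and $\mathbb H^n$ with $n\ge2$, the map $\varphi$ is the restriction of an isometry. On $\mathbb R^n$, it is the restriction of an isometry followed by a dilation by $\alpha$.*

*(c) On $\mathbb S^1$, let $L\le2\pi$ be the length of $\overline{\mathcal S}$. Up to isometries, $\varphi$ is $\theta\mapsto\alpha\theta$. A wiggling with a given factor $\alpha\ne1$ exists if and only if*
$$\max\{1,\alpha\}\,\bigl(L+\min\{L,\rho\}\bigr)\le2\pi.\tag{3}$$

Thus on $\mathbb S^n$ and $\mathbb H^n$, $n\ge 2$, the measurements determine $\mathcal S$ up to isometry, and they determine $f$ at every distance that occurs in $\mathcal S$. On $\mathbb R^n$ exactly the scale is lost, since each dilation is unobservable with $\tilde f(t)=f(t/\alpha)$. The same $\tilde f$ shows that the maps in (c) are unobservable when $f$ carries no information beyond $\rho$, that is, when it is constant on $[\rho,\infty)$.

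Two assertions in [1] are false as printed, and appear above in corrected form.

- The proof of [1, Proposition A-12] remarks that any nonzero curvature fixes the scale. This can fail for a proper subset when the curvature varies. On a convex surface containing two round caps of different radii, a small disc in one cap is a rescaled copy of a disc in the other.
- Condition (3) replaces the bound in [1, Proposition A-13]. For a half circle and $\rho=\pi/2$, that bound admits $\alpha=3$, but $\theta\mapsto3\theta$ is then not injective.

## 3 Proof of Proposition 5

### 3.1 Proof overview

The definitions give
$$\text{isometries}\subset\text{linear warpings}\subset\text{generic warpings}\subset\text{wigglings}.$$
Proposition 6 reverses the last inclusion by a pigeonhole argument. Proposition 7 reverses the middle one, as follows. Suppose that $\varphi$ maps $B(y,t)$ onto $B(y',m(t))$. A point at distance $r$ from $y$ is at distance $r-t$ from the first ball, and its image is at distance $m(r)-m(t)$ from the second. So $m(r-t)=m(r)-m(t)$, which is Cauchy's equation.

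The word "onto" is essential. The inclusion of a circle in the plane preserves the order of distances, yet it has $m(t)=2\sin(t/2)$. What is needed is that $\varphi(\mathcal S)$ be open. Lemma 8 proves this by finding coordinates in which $\varphi$ applies $m$ to each coordinate separately. Hence, on every manifold,
$$\text{isometries}\subset\text{linear warpings}=\text{generic warpings}=\text{wigglings}.$$
Propositions 9–11 then read off the special cases.

The earlier proofs for open sets go through midpoints. The argument of [1] shows that midpoints are preserved, passes to geodesics by dyadic subdivision, and differentiates $m$. It takes for granted that $m$ is differentiable and that the midpoint of two image points lies in the image. Full proofs are known for $\mathbb R^n$ [3, 4, 5] and for the sphere [6]. The spherical one obtains midpoints from a classification of equiangular configurations, and then inducts on the dimension. The results of [5, 6] need only comparisons of distances with a common endpoint, on any set with interior (large enough, in the case of the circle). That variant is not claimed here. Dovgoshey and Petrov [7] and Le Gouic [8] treat surjections between geodesic spaces, whereas our $\mathcal S$ and $\varphi(\mathcal S)$ need not be convex.

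The proof below uses no midpoints, special configurations, trigonometry or invariance of domain, and its main step is the same for all manifolds. Several ingredients are borrowed. Proposition 6 combines a qualitative form of the packing argument in [4, Lemma 3] with the treatment of ties in [6, Lemma 3.3]. That order-preserving *bijections* send spheres to spheres goes back to Shepard; see [5, Section 3.2 and Lemma 4.2]. Distance coordinates come from Petersen's proof of the Myers–Steenrod theorem (see [9]), where surjectivity is again assumed. Choosing their base points one at a time recalls the strainers of [10]. The point here is to make that choice in the source and the image simultaneously, so that local surjectivity becomes a conclusion.

### 3.2 Proof details

**Proposition 6.** *Every wiggling is injective and continuous, and is a generic warping.*

*Proof:* Taking $x=y$ in (1) shows that $\varphi$ is injective. Let $\eta>0$. Countably many balls of radius $\eta/2$ cover $\mathbb M$, and $\mathcal S$ is uncountable, so some $z\ne w$ have $d(z',w')\le\eta$. By (1), $d(x,y)<\min\{d(z,w),\rho\}$ implies $d(x',y')<\eta$. Thus $\varphi$ is continuous.

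Suppose that $0<d(x,y)=d(z,w)<\rho$. By (G2), $y$ is a limit of points of $\mathcal S$ that are closer to $x$. Applying (1) to these points and passing to the limit gives $d(x',y')\le d(z',w')$. By symmetry, equality holds. So $m$ is well defined, and it is strictly increasing by (1). □

**Proposition 7.** *Every generic warping is a linear warping.*

*Proof:* Lemma 8 below shows that $\varphi(\mathcal S)$ is open. Fix $y\in\mathcal S$. By continuity of $\varphi$, $m(t)\to0$ as $t\to0$. So we can choose $\varepsilon\in(0,\rho)$, small enough for (G1), with $B(y,\varepsilon)\subset\mathcal S$ and $B(y',m(\varepsilon))\subset\varphi(\mathcal S)$. For $t\le\varepsilon$ and $z\in\mathcal S$, we have $d(z,y)\le t$ if and only if $d(z',y')\le m(t)$. Therefore
$$\varphi(B(y,t))=B(y',m(t)).$$

Let $x\in\mathcal S$ with $r=d(x,y)<\rho$, and let $0\le t\le\min\{r,\varepsilon\}$. Since $\varphi$ preserves order and ties, it sends a point of the first ball nearest to $x$ to a point of the second ball nearest to $x'$. By (G2),
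$$m(r-t)=m(r)-m(t).\tag{4}$$

The set $R=d_y(\mathcal S)$ contains $[0,\varepsilon]$, so $m$ is additive on that interval. Hence $m(j\varepsilon/k)=(j/k)\,m(\varepsilon)$ for integers $1\le j\le k$. By monotonicity, $m(t)=\alpha t$ on $[0,\varepsilon]$ for some $\alpha>0$. The factor does not depend on $y$, because $m$ does not.

Since $\overline{\mathcal S}$ is connected, $R$ is dense in an interval. So if $r\in R$ and $\varepsilon<r<\rho$, there is $t\in(\varepsilon/2,\varepsilon)$ with $r-t\in R$. By (4), replacing $r$ with $r-t$ leaves $m(r)-\alpha r$ unchanged. Finitely many such steps reach $[0,\varepsilon]$, so $m(r)=\alpha r$. This proves (2) when $d(x,y)<\rho$.

If $d(x,y)\ge\rho$, then $R$ contains numbers $r<\rho$ arbitrarily close to $\rho$, and (1) gives $d(x',y')>\alpha r$ for each of them. So (2) holds in this case too. □

**Lemma 8.** *Let $\varphi$ be a generic warping and let $y\in\mathcal S$. In suitable smooth charts around $y$ and $y'$, the map $\varphi$ is*
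$$(r_1,\dots,r_n)\mapsto(m(r_1),\dots,m(r_n)).\tag{5}$$
*In particular, $\varphi(\mathcal S)$ is open.*

*Proof:* The coordinates will be the distances to $n$ landmarks. Suppose that we have $k<n$ points $p_i\in\mathcal S$ with $d(p_i,y)<\rho$ such that

- the functions $d_{p_i}$ are smooth near $y$, with linearly independent gradients at $y$;
- the functions $d_{p_i'}$ are smooth near $y'$, with linearly independent gradients at $y'$.

This is vacuous for $k=0$. We show how to add one more point.

Near $y$, the $k$ equations $d_{p_i}(q)=d_{p_i}(y)$ define a submanifold of dimension $n-k\ge1$. Let $q=\exp_y(tv)$, with $t>0$ and $|v|=1$, tend to $y$ within it. By Taylor's formula,
$$0=d_{p_i}(q)-d_{p_i}(y)=t\,\langle\nabla d_{p_i}(y),v\rangle+O(t^2).$$
So the inner product of the unit vector $\nabla d_q(y)=-v$ with each $\nabla d_{p_i}(y)$ tends to zero. For $q$ near $y$, this vector therefore lies outside their span.

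The same argument applies at $y'$, because $q'\to y'$, $q'\ne y'$, and
$$d_{p_i'}(q')=m(d_{p_i}(q))=m(d_{p_i}(y))=d_{p_i'}(y').$$
Thus any such $q$ close enough to $y$ can serve as $p_{k+1}$.

When $k=n$, the inverse function theorem makes $(d_{p_1},\dots,d_{p_n})$ and $(d_{p_1'},\dots,d_{p_n'})$ charts around $y$ and $y'$. On a small open coordinate box about $y$, the map $\varphi$ has the form (5), by the definition of $m$. Each component is strictly increasing in its variable, and is continuous because $\varphi$ is. Hence the image of the box is an open box. □

This proves the first assertion of Proposition 5. In the remaining statements, $\varphi$ is a linear warping with factor $\alpha$.

**Proposition 9.** *Curvature fixes the scale as stated in Proposition 5(a).*

*Proof:* In the charts (5), $\varphi$ is multiplication by $\alpha$, so it is a local diffeomorphism. By (2), it multiplies lengths by $\alpha$. The sectional curvature of each tangent plane $\sigma$ therefore satisfies
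$$K(\sigma)=\alpha^2K(\varphi_*\sigma).\tag{6}$$
If $K$ is a nonzero constant, then $\alpha=1$.

For $\mathcal S=\mathbb M$ complete, we use the classical contraction argument [11, Chapter VI]. The image of $\varphi$ is open. It is also closed, since by (2) a sequence whose image converges is Cauchy. So $\varphi$ is a diffeomorphism of $\mathbb M$, and it multiplies all distances by $\alpha$. If $\alpha\ne1$, we may assume $\alpha<1$ by passing to $\varphi^{-1}$. The iterates $\varphi^k$ then shrink every bounded set to a fixed point. Curvature is bounded near that point, so $K(\sigma)=\alpha^{2k}K(\varphi^k_*\sigma)\to0$, and $\mathbb M$ is flat. Every loop is carried into a contractible ball by one of the homeomorphisms $\varphi^k$, so $\mathbb M$ is simply connected. □

**Proposition 10.** *On $\mathbb R^n$, and on $\mathbb S^n$ and $\mathbb H^n$ with $n\ge2$, the map $\varphi$ extends as stated in Proposition 5(b).*

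*Proof:* We may assume $\alpha=1$, by Proposition 9 or, in $\mathbb R^n$, by composing with a dilation. We use a classical property of these three spaces [12]: a distance-preserving map from a subset into the space extends to an isometry of the space. The extension is unique if the subset has nonempty interior.

For $y\in\mathcal S$, let $T_y$ be the isometry that agrees with $\varphi$ on $\{x\in\mathcal S:d(x,y)<\rho/2\}$. By uniqueness, $T_x=T_y$ when $d(x,y)<\rho/2$. Since $\overline{\mathcal S}$ is connected, any two points of $\mathcal S$ are joined by finitely many such steps within $\mathcal S$. So all the $T_y$ coincide. □

**Proposition 11.** *On $\mathbb S^1$, the linear warpings are those described in Proposition 5(c).*

*Proof:* Parametrize $\overline{\mathcal S}$ by arc length $\theta\in[0,L]$. The points of $\mathcal S$ give a dense open subset $\Theta$ of $(0,L)$. On the part of $\Theta$ in any short interval, $\varphi$ multiplies distances by $\alpha$ and takes values in a short arc, so it has the form $\theta\mapsto c\pm\alpha\theta$. By density, overlapping intervals give the same formula. Thus $\varphi(\theta)=\alpha\theta$ up to an isometry.

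Because $\Theta$ is open and dense, every $u\in[0,L)$ is a difference of two of its points. Injectivity therefore gives $\alpha L\le2\pi$, and (2) becomes
$$\min\{u,\ 2\pi/\alpha-u,\ \rho\}=\min\{u,\ 2\pi-u,\ \rho\}\qquad(0\le u<L).$$
For $\alpha\ne1$ the middle entries differ, so equality holds exactly when both are at least $\min\{u,\rho\}$. Requiring this for all $u<L$ is condition (3).

Conversely, (3) gives $L<2\pi$ and $\alpha L<2\pi$. Then $\theta\mapsto\alpha\theta$ is well defined on $\mathcal S$, and it satisfies (2) by the same computation. □
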